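\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{A Short Proof of the Marginal Cone Criterion for the MLE\\ in Directed Random Graph Models with Reciprocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the $p_1$ model of \citet{HL81}, the position of the sufficient statistics in a Minkowski sum of simplices decides whether the maximum likelihood estimator exists. \citet{RPF10} proved that the marginal cone may be used in place of this polytope, and that on the relative interior of each face the extended estimator is supported on a fixed facial set of the cone. We give a short, self-contained proof of their theorem. The facial set is read off from a linear functional defining the face, and a single likelihood identity shows that it is the support. The proof needs no theory of Minkowski sums, no face lattice or theorem of the alternative, and no description of the boundary of the model.\\

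\noindent {\bf Keywords}: Extended maximum likelihood estimator, Facial set, Holland-Leinhardt $p_1$ model, Marginal cone, Product-multinomial sampling.
\end{abstract}

\section{Introduction}

The $p_1$ model of \citet{HL81} describes a directed network in which distinct pairs of nodes, or {\it dyads}, behave independently. Its parameters measure the tendency of each node to send and to receive edges, and the tendency of edges to be returned. Since each dyad is usually observed only once, the maximum likelihood estimator (MLE) often fails to exist. The likelihood is then maximized by a limit of distributions in the model, the {\it extended MLE}, which gives probability zero to some edge configurations.

Both phenomena are governed by the marginal polytope, which has a very large number of vertices. The main theorem of \citet{RPF10} transfers them to the marginal cone, which has only $2n(n-1)$ generators for a network on $n$ nodes. It is restated below as Theorem~\ref{thm:main}, and the purpose of this note is to prove it more simply. Section~\ref{sec:model} fixes the notation and compares the argument with earlier ones. Section~\ref{sec:mle} contains the proof and an example on three nodes.

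\section{The $p_1$ model: notation and background}\label{sec:model}

For $1\le i<j\le n$, let $p_{i,j}(y,z)$ be the probability that there are $y\in\{0,1\}$ edges from $i$ to $j$ and $z\in\{0,1\}$ edges from $j$ to $i$. The model requires that
\begin{equation}\label{eq:model}
\log p_{i,j}(y,z)=\lambda_{i,j}+y(\alpha_i+\beta_j+\theta)+z(\alpha_j+\beta_i+\theta)+yz\,\rho_{i,j}.
\end{equation}
Here $\lambda_{i,j}$ is a normalizing constant, and $\rho_{i,j}$ is $0$, $\rho$ or $\rho+\rho_i+\rho_j$, according to the version of the model. We treat the three versions together.

List these $N=2n(n-1)$ probabilities as $p=(p_1,\dots,p_N)$, and identify each dyad with the block $b\subseteq\{1,\dots,N\}$ of its four configurations. Let
\[
D_n=\Big\{p\in\R^N_{\ge0}\colon \sum_{k\in b}p_k=1\text{ for every dyad }b\Big\}.
\]
Inequalities and logarithms of vectors are taken coordinatewise, and $\supp(p)=\{k\colon p_k\ne0\}$. Equation \eqref{eq:model} reads $\log p=A^\top\zeta$, where $\zeta\in\R^d$ collects all the parameters and the {\it design matrix} $A$ has columns $a_1,\dots,a_N$. The rows belonging to the normalizing constants give $A$ the following property.
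\begin{itemize}
\item[($\Lambda$)] For each dyad $b$, the indicator vector of $b$ is a row of $A$. We label this row by $b$.
\end{itemize}
The model and its closure are
\[
M_A=\{p\in D_n\colon p>0,\ \log p=A^\top\zeta\text{ for some }\zeta\},\qquad S_A=\overline{M_A}.
\]
By ($\Lambda$), $M_A$ contains the uniform vector $(\frac14,\dots,\frac14)$. An observed network is a $0/1$ vector $x\in D_n$, and its likelihood is
\[
\ell_x(p)=\prod_{k=1}^N p_k^{x_k},\qquad\text{with }0^0=1.
\]
We use this formula for all real $x\ge0$. It is continuous in $p\ge0$, and $\ell_x(p)>0$ exactly when $\supp(x)\subseteq\supp(p)$. In particular, $\ell_p(p)>0$. The MLE and the extended MLE are the maximizers of $\ell_x$ over $M_A$ and over $S_A$, respectively.

\subsection{Earlier proofs}

\citet{RPF10} split a face of the polytope into Minkowski summands, using a theorem of \citet{GS93}, and pass from there to a face of the cone. To identify the support they appeal to the proof of the moment map theorem of \citet{Mor13}, which maximizes entropy and treats several boundary cases. \citet{FR12} extended the criterion to conditional Poisson sampling, using the theory of extended exponential families of \citet{BN78}. They and \citet{RPF13} recognized the passage to the cone as the Cayley trick \citep[see][]{HRS00}. For a single multinomial, \citet[Theorems 2.3 and 2.4]{WRM19} give a self-contained account of the closure of the model and of the extended MLE.

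The shortest route we can assemble from the literature has two stages. The first shows that the support of every point in the closure of the model is a facial set. \citet{GMS06} do this with Farkas' lemma, \citet{MP10} with a theorem of the alternative, and \citet[Lemma 7]{RKA11} by passing to the smallest face that contains the support. The second stage views the polytope as a slice of the cone and matches the relative interiors of their faces.

That route begins with a support and has to produce a supporting hyperplane. We begin with the face of the polytope, which comes with a hyperplane, and shift one coefficient per dyad. This yields a set that is facial by definition and visibly depends only on the face, so neither stage is needed.

The individual devices are known. The shift is the calculation behind the Cayley trick. The observation that the two sides of a monomial identity vanish together is used by \citet{GMS06} and by \citet{RKA11}, whose argument is the closest to ours. Condition \eqref{eq:positive} below is that of \citet{Hab74}. It was related to the cone by \citet{EFRS06}, and is an instance of \citet[Theorem 6.6]{Roc70}. Our contribution is only the shorter derivation.

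\section{Maximum Likelihood Estimation and the Marginal Cone}\label{sec:mle}

\subsection{Geometric preliminaries}

The {\it marginal polytope} and the {\it marginal cone} are
\[
P_A=\{Aq\colon q\in D_n\},\qquad C_A=\{Aq\colon q\in\R^N_{\ge0}\}.
\]
A {\it face} of $P_A$ is the set on which a linear functional $s\mapsto c^\top s$ attains its maximum over $P_A$. Thus faces are nonempty, and $c=0$ gives $P_A$ itself. A set $\F\subseteq\{1,\dots,N\}$ is a {\it facial set} of $C_A$ if some $c\in\R^d$ satisfies $c^\top a_k=0$ for $k\in\F$ and $c^\top a_k<0$ for $k\notin\F$.

We need two elementary facts. The first says that a point is in the relative interior of a convex set when every segment ending there can be prolonged \citep[Theorem 6.4]{Roc70}.

\begin{lemma}\label{lem:ri}
Let $Q\subseteq\R^d$ be convex and $t\in Q$. Then $t\in\ri(Q)$ if and only if for every $s\in Q$ there are $s'\in Q$ and $\eps\in(0,1)$ with $t=\eps s+(1-\eps)s'$.
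\end{lemma}

\begin{proof}
If $t\in\ri(Q)$, then $s'=(t-\eps s)/(1-\eps)$ lies in $Q$ for small $\eps$. For the converse, choose $s\in\ri(Q)$. Then $\eps Q+(1-\eps)s'\subseteq Q$ is a neighborhood of $t$ in the affine hull of $Q$.
\end{proof}

The second says that the margins remain sufficient on the closure of the model.

\begin{lemma}\label{lem:suff}
If $x,y\ge0$ and $Ax=Ay$, then $\ell_x=\ell_y$ on $S_A$.
\end{lemma}

\begin{proof}
If $\log p=A^\top\zeta$, then $\ell_x(p)=\exp(\zeta^\top Ax)=\ell_y(p)$. The equality passes to $S_A$ by continuity.
\end{proof}

The statement of the theorem involves the inverse of the {\it moment map} $\mu\colon S_A\to P_A$, $\mu(p)=Ap$. The next proposition serves only to show that this inverse exists and is the extended MLE. Both the result and the method are classical \citep[compare][Chapter 4]{Lau96}, and we include the proof so that nothing is left to a citation.

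\begin{proposition}\label{prop:moment}
The map $\mu$ is a bijection. For $x\in D_n$, the point $\mu^{-1}(Ax)$ is the unique maximizer of $\ell_x$ over $S_A$.
\end{proposition}

\begin{proof}
Let $x\in D_n$, and let $p$ maximize $\ell_x$ over the compact set $S_A$. Then $\ell_x(p)>0$, since $M_A$ is nonempty. For $c\in\R^d$, let $T_c\colon D_n\to D_n$ multiply the $k$-th coordinate by $e^{c^\top a_k}$ and renormalize each dyad. This map is continuous and, by ($\Lambda$), preserves $M_A$. It therefore preserves $S_A$, and so
\[
\log\frac{\ell_x(T_cp)}{\ell_x(p)}=c^\top Ax-\sum_b\log\sum_{k\in b}p_ke^{c^\top a_k}
\]
is maximal at $c=0$. Its gradient there is $Ax-Ap$. Hence $Ap=Ax$, and $\mu$ is onto.

Now let $p$ be any point of $S_A$ with $Ap=Ax$. We use Gibbs' inequality,
\begin{equation}\label{eq:gibbs}
\ell_p(r)<\ell_p(p)\qquad\text{for distinct }p,r\in D_n,
\end{equation}
which follows by summing $p_k\log(r_k/p_k)\le r_k-p_k$ over $k\in\supp(p)$. By Lemma~\ref{lem:suff}, $\ell_x=\ell_p$ on $S_A$, so $p$ is the unique maximizer of $\ell_x$ there. In particular, $\mu$ is one-to-one.
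\end{proof}

\subsection{Existence of the MLE and support of the extended MLE}

\begin{theorem}[\citealp{RPF10}]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] A point $t\in P_A$ lies in $\ri(P_A)$ if and only if it lies in $\ri(C_A)$.
\item[(ii)] For each face $G$ of $P_A$ there is a unique facial set $\F$ of $C_A$ such that $\supp(\mu^{-1}(t))=\F$ for all $t\in\ri(G)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $K$ be $D_n$ or $\R^N_{\ge0}$, so that $AK$ is $P_A$ or $C_A$. It suffices to show that, in both cases,
\begin{equation}\label{eq:positive}
t\in\ri(AK)\iff t=Aq\text{ for some }q>0.
\end{equation}
If $t\in\ri(AK)$, take $u=(\frac14,\dots,\frac14)$. Lemma~\ref{lem:ri} gives $t=A(\eps u+(1-\eps)v)$ with $v\in K$, and the vector in parentheses is positive. Conversely, let $t=Aq$ with $q>0$. Since $t\in P_A$, property ($\Lambda$) forces $q\in D_n$. So for any $u\in K$, the vector $v=(q-\eps u)/(1-\eps)$ lies in $K$ for small $\eps>0$. As $t=\eps Au+(1-\eps)Av$, Lemma~\ref{lem:ri} gives $t\in\ri(AK)$.

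(ii) Let $G$ be the set of maximizers of $c^\top s$ over $P_A$. By ($\Lambda$), changing the coordinate $c_b$ adds a constant to this functional on $P_A$, and so leaves $G$ unchanged. It adds the same constant to $c^\top a_k$ for $k\in b$, and does not affect the other dyads. We may therefore assume that
\[
\max_{k\in b}c^\top a_k=0\qquad\text{for every dyad }b.
\]
Then $\F=\{k\colon c^\top a_k=0\}$ is a facial set. It meets every dyad, so $\F=\supp(u)$ for some $u\in D_n$. For $q\in D_n$ we have $c^\top Aq=\sum_kq_k\,c^\top a_k\le0=c^\top Au$, whence
\begin{equation}\label{eq:face}
Aq\in G\iff\supp(q)\subseteq\F.
\end{equation}
Let $t\in\ri(G)$ and $p=\mu^{-1}(t)$. By \eqref{eq:face}, $\supp(p)\subseteq\F$ and $Au\in G$. Lemma~\ref{lem:ri} now gives $Ap=A(\eps u+(1-\eps)v)$ with $v\in D_n$ and $\eps\in(0,1)$, and Lemma~\ref{lem:suff} gives
\[
\ell_u(p)^{\eps}\,\ell_v(p)^{1-\eps}=\ell_p(p)>0.
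\]
Thus $\ell_u(p)>0$, that is, $\F\subseteq\supp(p)$. Hence $\supp(p)=\F$, and $\F$ is unique because $\ri(G)$ is nonempty.
\end{proof}

The statistical criterion follows at once. Let $x$ be the observed network and $\hat p=\mu^{-1}(Ax)$. Since $M_A$ is dense in $S_A$, the MLE exists exactly when $\hat p\in M_A$. Since the row space of $A$ is closed, this means $\hat p>0$. If $\hat p>0$, then $Ax\in\ri(C_A)$ by \eqref{eq:positive}. If $Ax\in\ri(C_A)$, then $Ax\in\ri(P_A)$ by (i), and the proof of (ii) with $c=0$ gives $\hat p>0$. So the MLE exists if and only if $Ax\in\ri(C_A)$.

The proof also identifies the facial set: for any $c$ defining $G$, it consists of the configurations that maximize $c^\top a_k$ within their own dyad. Only ($\Lambda$) was used, so the argument applies to every product-multinomial log-linear model, with blocks of any size.

\medskip
\noindent{\bf Remark.} \citet{RPF10} also describe $S_A$ as $V_A\cap D_n$, where $V_A$ is the nonnegative toric variety of $A$. This is the set of $r\ge0$ such that $\ell_x(r)=\ell_y(r)$ for all {\it integer} $x,y\ge0$ with $Ax=Ay$. The agreement of the two descriptions \citep[see][]{GMS06} can be checked with the tools above. Lemma~\ref{lem:suff} gives $S_A\subseteq V_A\cap D_n$. For $r\in V_A\cap D_n$, the defining identity extends to rational $x,y\ge0$ by taking roots. It extends to real $x,y\ge0$ because $A$ is an integer matrix, so that every solution of $Ax=Ay$ is a limit of rational solutions with the same signs. With $p=\mu^{-1}(Ar)$ we get
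\[
\ell_r(r)=\ell_p(r)\le\ell_p(p)=\ell_r(p)\le\ell_r(r),
\]
and \eqref{eq:gibbs} forces $r=p\in S_A$.

\subsection{A computation on three nodes}

Take $n=3$ and $\rho_{i,j}=\rho$. Let $c$ have $c_\theta=1$, $c_\rho=-2$ and all other coordinates zero, so that $c^\top Ax$ counts the unreciprocated edges of $x$. On the configurations $(0,0),(1,0),(0,1),(1,1)$ of any dyad, $c^\top a_k$ takes the values $0,1,1,0$. Setting $c_b=-1$ for each dyad turns these into $-1,0,0,-1$. Hence $\F$ consists of the six configurations with exactly one edge, and by \eqref{eq:face} the networks with margins in $G$ are the tournaments.

The two directed $3$-cycles $x$ and $x'$ have the same margins $t$. Their average $p$ has $p_{i,j}=(0,\frac12,\frac12,0)$ for every dyad. It is the limit of \eqref{eq:model} with $\alpha_i=\beta_i=0$, $\rho=-2\theta$ and $\theta\to\infty$. So $p$ is the extended MLE for both networks, and its support is $\F$.

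Every point of the open segment between $x$ and $x'$ also has margins $t$ and support $\F$. The columns of $A$ are therefore affinely dependent, and a point of $D_n$ is not determined by its margins and support. The original proof asserts the contrary at one step. The theorem is unaffected, since the proof above uses no such uniqueness.

\end{document}
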